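\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\p}{\mathsf{P}}
\newcommand{\e}{\mathsf{E}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Q}{\mathcal{Q}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\Large\bf Estimation of Conditional Shannon Entropy\\[1mm] from a Limited Number of Responses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

{\small
{\bf Abstract}
We consider the mixed-pair model of Bulinski and Kozhevin, in which a response $Y$ with $m$ possible values depends on a vector $X$ of $d$ continuous factors, and ask how many responses have to be measured to estimate $H(Y|X)$. The factors are known for $n$ individuals, and the statistician chooses at most $N$ of them whose responses are revealed. If $X$ takes values in a cube and the conditional law of $Y$ has smoothness $s\le 1$ in total variation, the minimax mean square error is shown to have the order
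$$
\Big(\frac{m}{n\log n}\Big)^{\frac{2s}{s+d}}+\Big(\frac{m}{N\log N}\Big)^{\frac{2s+d}{s+d}}+\frac{\log^2m}{N}
$$
uniformly in $m\ge2$ and $m/\log m\le N\le n$. The density of $X$ is unknown and arbitrary. The case $N=n$ gives the optimal rate for a completely observed sample. Without any smoothness, as $n\to\infty$, the order is $m/(N\log m)$, with constants that do not depend on the dimension. The estimates are explicit and select all the individuals in advance. The lower bounds allow sequential selection.
}

\section{Introduction}

The conditional entropy of a response measures the uncertainty which remains once the factors are known, and it is a standard criterion for comparing collections of factors. Bulinski and Kozhevin \cite{BK} introduced a nearest neighbor estimate of this quantity for a discrete response and continuous factors, and proved its asymptotic unbiasedness and $L^2$-consistency. For related estimates of mutual information see, e.g., \cite{Ross}, \cite{Gao}, \cite{Moon}. All these works use the response of every individual. In the medical and biological studies which motivate \cite{BK}, however, factors are often on record for a large population, while each response requires a separate examination.

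Our aim is to find the best possible accuracy when the number of measured responses is limited. Two features of the estimate in \cite{BK} lead to this question. Each of its summands is computed from the responses in one small ball, so it can be evaluated while the rest of the sample stays unexamined. Also, it requires no structure on the finite set of responses, so the size of this set is a natural parameter of the problem. We determine the minimax risk up to constants, jointly in the sample size, the number of measured responses and the size of this set.

Let us recall the model. A random vector $X$ has a density in $\mathbb{R}^d$, and $Y$ takes values in a set $M$ of cardinality $m\ge2$. Some values may have probability zero. Write $f(y|x)=\p(Y=y|X=x)$ and, for a distribution $p$ on $M$, put $\h(p)=-\sum_yp(y)\log p(y)$. Then
$$
H(Y|X)=\e\,\h(f(\cdot|X)),\qquad I(X,Y)=H(Y)-H(Y|X).
$$
A basic example is the multinomial logistic regression
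\begin{equation}\label{logit}
f(y|x)=\frac{\exp\{(w_y,x)+b_y\}}{\sum_{z\in M}\exp\{(w_z,x)+b_z\}}.
\end{equation}
Given independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, the estimate of \cite{BK} is
\begin{equation}\label{BK}
\widehat H_{n,k}=\frac1n\sum_{i=1}^n\log\frac{k}{\xi_{n,k,i}+1},
\end{equation}
where $\xi_{n,k,i}$ counts the responses equal to $Y_i$ among the $k$ nearest neighbors of $X_i$. To have bias at most $\varepsilon$ it needs $k$ at least of order $m/\varepsilon$ (see Remark 3). Keeping $\varepsilon^{-2}$ summands with disjoint neighborhoods would thus cost about $m\varepsilon^{-3}$ responses. We show that, when factors are abundant, the necessary and sufficient number has the order $m\varepsilon^{-2}/\log m$ with no smoothness at all. Under smoothness $s$ the power of $1/\varepsilon$ in the term that is nearly linear in $m$ drops to $2(s+d)/(2s+d)$.

The closest known minimax results concern unconditional entropies. Valiant and Valiant \cite{VV} found that order $m/\log m$ observations are needed to estimate $H(Y)$. Wu and Yang \cite{WY} and Jiao, Venkat, Han and Weissman \cite{JVHW} showed that the risk for $N$ observations has the order $(m/(N\log m))^2+N^{-1}\log^2m$. This is the formal case $d=0$ of our Theorem 1. Han, Jiao, Weissman and Wu \cite{HJWW} obtained the order $(n\log n)^{-2s/(s+d)}+n^{-1}$ for the differential entropy of a smooth density. We recover this rate for fixed $m$ and $N=n$, although the density of $X$ need not be smooth here and $H(X)$ need not be finite. Estimation of the conditional law itself is treated in \cite{KL}, and entropy estimation under a memory constraint in \cite{Stream}. Lee and Valiant \cite{LV} study the allocation of tosses among coins drawn from a population, for a threshold functional. To our knowledge the risk for $H(Y|X)$ with $N<n$ has not been studied, and its dependence on $m$ is new even for $N=n$.

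Several ideas in the proofs come from earlier work. We combine estimates of increasing cost by the multilevel Monte Carlo method \cite{Giles}. Cancellation of linear terms between levels was used for nested expectations in \cite{BHR} and, for information gains with a computable likelihood, in \cite{GHI}. The logarithmic reduction of bias, and the lower bounds based on priors with equal moments, follow \cite{VV}, \cite{WY}, \cite{JVHW}, \cite{HJWW}. In place of the best polynomial approximation we use a closed formula which corrects Grassberger's digamma statistic \cite{Grass} by Laguerre polynomials. Related special function identities appear in \cite{OSW}. The lower bound for sequential selection adapts Bakhvalov's argument for randomized quadrature \cite{Bakh}.

Section 2 describes the estimates and states two theorems and their corollaries. Section 3 collects auxiliary results, which are proved in the Appendix. Sections 4 and 5 contain the proofs of the theorems.

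\section{Main results}

An {\it $(n,N)$-procedure} observes $X_1,\dots,X_n$, selects at most $N$ indices one after another, learns $Y_i$ for each selected $i$, and returns a number $\widehat H$. It may be randomized, and each choice may depend on the responses already seen. It is {\it nonsequential} if the choices do not depend on the responses. For a class $\mathcal P$ of laws of $(X,Y)$ set
$$
R_{n,N}(\mathcal P)=\inf\,\sup_{\mathcal P}\,\e(\widehat H-H(Y|X))^2,
$$
where the infimum is over all $(n,N)$-procedures.

\vskip0.2cm\noindent
{\bf Definition}. Let $0<s\le1$ and $C_0>0$. A law of the model belongs to $\mathcal P_m(s,C_0)$ if $X\in[0,1)^d$ a.s. and there is a Borel function $G\ge0$ such that $\e G(X)^2\le C_0^2$ and
\begin{equation}\label{smooth}
\sum_{y\in M}|f(y|x)-f(y|v)|\le(G(x)+G(v))\|x-v\|^s,\qquad x,v\in[0,1)^d.
\end{equation}

\noindent
{\bf Remark 1}. A constant $G$ gives the usual H\"older condition in total variation. Model \eqref{logit} satisfies \eqref{smooth} with $s=1$ and $G=\max_y\|w_y\|$, for every $m$.
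\vskip0.2cm

We first introduce a local statistic. Let $\psi$ be the digamma function, with $0\cdot\psi(0):=0$, and let $L_r(x)=\sum_{i=0}^r\binom ri(-x)^i/i!$ be the Laguerre polynomials. For $T>0$ and $r\in\mathbb{Z}_+$ put
$$
g_T(r)=r\psi(r)+\int_0^T(1-L_r(x))\varphi(x)\,dx,\qquad\varphi(x)=e^{-x}-\int_0^1ve^{-vx}\,dv.
$$
For $0<\theta\le1$ let $g_{T,\theta}(r)=\theta^{-1}\e g_T(\zeta)-r\log\theta$, where $\zeta\sim Bin(r,\theta)$. Thus $g_{T,1}=g_T$ and $g_{T,\theta}(0)=0$. For a vector of counts $\xi=(\xi_y)_{y\in M}$ set
\begin{equation}\label{F}
F_{T,\theta}(\xi)=g_{T,\theta}\Big(\sum_y\xi_y\Big)-\sum_yg_{T,\theta}(\xi_y).
\end{equation}

Next we choose the levels. Let $m/\log m\le N\le n$ and
$$
\ell_j=\log m+j+2,\quad\nu_j=\frac{m2^{j(s+d)}}{\ell_j},\quad J=\max\{j:\nu_j\le N\},\quad K=\max\{j:\nu_j\le n\}.
$$
Here $\nu_0\le N$ and $4/3\le\nu_j/\nu_{j-1}\le2^{s+d}$. With $a=(1-2^{-s/4})/16$ put, for $J\le j\le K$,
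$$
n_j=a\nu_j,\qquad T_j=s\ell_j/8,\qquad N_j=n_J2^{-(j-J)s/4},\qquad\pi_j=N_j/n_j.
$$
Take disjoint groups of observations: a preliminary group of size $2^{Kd}-1$ and, for each $j=J,\dots,K$, a group of size $\lfloor2n_j\rfloor$. We have $\sum_j2n_j\le8an\le n/2$ and $2^{Kd}\le n(K+2)2^{-Ks}$. Hence there are enough observations once $n$ exceeds a constant depending on $s$ and $d$. For smaller $n$ the estimate is defined to be zero.

The preliminary group determines nested partitions $\Q_j$, $j\ge0$, of the cube. Map $[0,1)^d$ into $[0,1)$ by interlacing the binary digits of the coordinates. Cut $[0,1)$ at the multiples of $2^{-jd}$ and at those images of the preliminary points whose ranks are divisible by $2^{d\max\{K-j,0\}}$. The cells of $\Q_j$ are the preimages of the resulting half-open intervals.

Draw independent $\tau_j\sim Pois(n_j)$. For a set $Q$, let $\xi_j(Q)$ be the vector whose $y$-th entry counts the observations with $X_i\in Q$, $Y_i=y$ among the first $\tau_j$ in group $j$. Put
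$$
S_J=\frac1{n_J}\sum_{Q\in\Q_J}F_{T_J,1}(\xi_J(Q)).
$$
For $J<j\le K$, select each cell of $\Q_{j-1}$ independently with probability $\pi_j$, and put
\begin{gather*}
\Delta_j(Q)=\frac1{n_j}\Big(\sum_{Q'\in\Q_j,\,Q'\subset Q}F_{T_j,1}(\xi_j(Q'))-F_{T_{j-1},\,n_{j-1}/n_j}(\xi_j(Q))\Big),\qquad Q\in\Q_{j-1},\\
S_j=\frac1{\pi_j}\sum_{Q\ \text{selected}}\Delta_j(Q).
\end{gather*}
The sum $S_J$ requires $\tau_J$ responses. For $j>J$, the sum $S_j$ requires the responses of those of its $\tau_j$ points which lie in the selected cells. Let $A_j$ be the event that $\tau_j\le2n_j$ and at most $2N_j$ responses are required at level $j$. These responses are measured only if $A_j$ occurs, and the estimate is
\begin{equation}\label{est}
\widetilde H_{n,N}=\sum_{j=J}^KS_j\ind\{A_j\}.
\end{equation}
Since $\sum_j2N_j\le N$, this is a nonsequential $(n,N)$-procedure. In words, $S_J$ is computed from an ordinary random subsample, and the other terms estimate its bias by examining small groups of close neighbors.

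\begin{thm}\label{t1}
Let $d\in\mathbb{N}$, $0<s\le1$ and $C_0>0$. For all $m\ge2$ and $m/\log m\le N\le n$,
\begin{equation}\label{rate}
R_{n,N}(\mathcal P_m(s,C_0))\asymp\Big(\frac{m}{n\log n}\Big)^{\frac{2s}{s+d}}+\Big(\frac{m}{N\log N}\Big)^{\frac{2s+d}{s+d}}+\frac{\log^2m}{N},
\end{equation}
where the ratio of the two sides lies between positive constants depending only on $d,s,C_0$. The upper bound is attained by \eqref{est}. The lower bound holds even if $X$ is known to be uniform on the cube.
\end{thm}

The second theorem shows what remains possible without smoothness. Its estimate, given in Section 5, uses nearest neighbors as \eqref{BK} does, but takes neighborhoods of many different sizes.

\begin{thm}\label{t2}
There are absolute constants $c,C>0$ such that the following holds for all $d\in\mathbb{N}$, $m\ge2$ and $N\ge m/\log m$.

{\rm(i)} There are nonsequential $(n,N)$-procedures $H^*_{n,N}$ such that, for every law of the model,
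$$
\limsup_{n\to\infty}\e(H^*_{n,N}-H(Y|X))^2\le\frac{Cm}{N\log m}.
$$

{\rm(ii)} There is a finite class $\mathcal P$ of laws such that $R_{n,N}(\mathcal P)\ge cm/(N\log m)$ for every $n\ge N$.
\end{thm}

\begin{cor}\label{c1}
Let $0<\varepsilon\le\varepsilon_0(d,s,C_0)$. Up to factors depending only on $d,s,C_0$, the conditions
$$
n\gtrsim\frac{m\,\varepsilon^{-\frac{s+d}{s}}}{\log(m/\varepsilon)},\qquad
N\gtrsim\frac{m\,\varepsilon^{-\frac{2(s+d)}{2s+d}}}{\log(m/\varepsilon)}+\frac{\log^2m}{\varepsilon^2}
$$
on $N\le n$ are necessary and sufficient for $R_{n,N}(\mathcal P_m(s,C_0))\le\varepsilon^2$.
\end{cor}

Thus the power of $1/\varepsilon$ grows linearly with $d$ for the number of individuals, and never exceeds two for the number of responses. For example, if $m$ is fixed, $s=1$ and $d=9$, then $(n\log n)^{1/5}$ responses give the same order of risk as all $n$ of them.

\begin{cor}\label{c2}
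Under the conditions of Theorem \ref{t1}, a nonsequential $(n,N)$-procedure estimates $I(X,Y)$ with mean square error bounded, up to a constant, by the right-hand side of \eqref{rate} with $1/N$ in place of $N^{-1}\log^2m$.
\end{cor}

\noindent
{\bf Remark 2}. The proof shows that \eqref{rate} also holds for the smaller class with $G\equiv C_0$, provided $m\ge\log^6n$. For that class and smaller $m$ we prove the upper bound and the necessity of the last two terms only. The estimate \eqref{est} depends on $s$, and we do not consider adaptation to it.

\vskip0.2cm\noindent
{\bf Remark 3}. Let $Y$ be uniform on $M$ and independent of $X$, so that $\xi=\xi_{n,k,1}\sim Bin(k,1/m)$. Then
$$
\e\psi(\xi+1)=\psi(k+1)-\sum_{i=1}^k\frac{(1-1/m)^i}{i}\ge\log\frac km.
$$
The bound $\log x\ge\psi(x)+1/(2x)$ and Jensen's inequality give $H(Y|X)-\e\widehat H_{n,k}\ge m/(2m+2k)$. This is the restriction on $k$ mentioned in the Introduction.

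\section{Auxiliary results}

In Lemmas 1 and 2 the constants $C$ are absolute. Terms with $p(y)=0$ are omitted from sums containing $\log p(y)$, and $\|\cdot\|_1$ is the $\ell^1$ norm on $M$.

\begin{Lem}\label{l1}
Let $p$ be a distribution on $M$, $\lambda>0$, and let $\xi_y\sim Pois(\lambda p(y))$ be independent. Then
\begin{equation}\label{mean}
\e F_{T,\theta}(\xi)=\lambda\h(p)+\theta^{-1}\beta_T(\theta\lambda,p),
\end{equation}
where the function $\beta_T$ does not depend on $\theta$ and
\begin{equation}\label{bias}
|\beta_T(\lambda,p)|\le C\min\{m/T,\ \lambda^{2/3}(m/T)^{1/3}\}.
\end{equation}
Moreover,
\begin{equation}\label{var}
\var\Big(F_{T,\theta}(\xi)+\sum_y\xi_y\log p(y)\Big)\le C\theta^{-2}me^T,\qquad
\var\Big(\sum_y\xi_y\log p(y)\Big)\le C\lambda\log^2m.
\end{equation}
\end{Lem}

The next lemma controls the merging of a few cells. Its bound does not involve $m$.

\begin{Lem}\label{l2}
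Let $p=\sum_{i=1}^ra_ip_i$ be a mixture of distributions on $M$ with positive weights. For $l=1,2$,
$$
\sum_ia_i\sum_yp_i(y)\Big|\log\frac{p_i(y)}{p(y)}\Big|^l\le C\sqrt r\,\Big(\sum_ia_i\|p_i-p\|_1^2\Big)^{1/2}.
$$
\end{Lem}

Write $\p_X$ for the law of $X$ and $Q_j(x)$ for the cell of $\Q_j$ containing $x$.

\begin{Lem}\label{l3}
The partition $\Q_0$ is trivial, and $\Q_j$ has at most $2^{jd+1}$ cells. Each of them lies in a dyadic cube of side $2^{-j}$ and is a union of at most $2^{d+1}$ cells of $\Q_{j+1}$. For $j\le K$ and every $x\in[0,1)^d$, one has $\e\,\p_X(Q_j(x))\le2^{1-jd}$.
\end{Lem}

The remaining two lemmas serve for the lower bounds.

\begin{Lem}\label{l4}
There is an absolute constant $B\ge1$ with the following property. For each integer $D\ge3$ there are random variables $U_+,U_-$ with finitely many values in $[0,D^2]$ and equal moments of orders $1,\dots,D$, such that
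$$
\e U_\pm^2+\e(U_\pm\log U_\pm)^2\le B,\qquad\e U_+\log U_+-\e U_-\log U_-\ge1/B.
$$
\end{Lem}

Identify $M$ with $\{0,\dots,m'\}$, where $m'=m-1$. For $u\in[0,\infty)^{m'}$ put $\bar u=\sum_yu_y/m'$. For $b\ge0$ define a distribution on $M$ by
$$
p_{u,b}(0)=\frac1{1+b\bar u},\qquad p_{u,b}(y)=\frac{bu_y}{m'(1+b\bar u)},\quad y=1,\dots,m'.
$$
Divide $[0,1)^d$ into $q^d$ cubes $Q$ of side $1/q$, and set $\alpha(x)=2q\,{\rm dist}(x,\partial Q)\in[0,1]$ for $x\in Q$. Given $\delta>0$ and a vector $u_Q$ for each cube, consider the law
\begin{equation}\label{family}
X\ \text{is uniform on}\ [0,1)^d,\qquad f(\cdot|x)=p_{u_Q,\delta\alpha(x)},\quad x\in Q.
\end{equation}
For this law $H(Y|X)=q^{-d}\sum_Q\eta(u_Q)$, where $\eta(u)=\e\,\h(p_{u,\delta\alpha(X)})$.

Let $\mu_\pm$ be the law of a vector of $m'$ independent copies of $U_\pm$. Given $u$, a {\it stream} is an i.i.d. sequence with distribution $p_{u,\delta}$. For $k\in\mathbb{N}$, its {\it head} is the initial segment ending at the $k$-th zero.

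\begin{Lem}\label{l5}
There are positive constants $\delta_0\le1/2$, $c_1$ and $C$, depending only on $d$, such that for $\delta\le\delta_0$
\begin{equation}\label{gap}
\e_{\mu_-}\eta-\e_{\mu_+}\eta\ge c_1\delta,\qquad\var_{\mu_\pm}\eta\le C\delta^2m^{-1}\log^2(m/\delta).
\end{equation}
If $(k+D)D\delta\le m/30$, then the laws of the head under $u\sim\mu_+$ and under $u\sim\mu_-$ are within total variation distance $me^{-D}$.
\end{Lem}

\section{Proof of Theorem \ref{t1}}

Here $c$ and $C$ denote positive constants depending only on $d,s,C_0$. The assumption $N\ge m/\log m$ implies $N\ge3$, $N\ge\sqrt m$ and $N\log N\ge m/2$. Steps 1 and 2 prove the upper bound. Steps 3--5 show that each term of \eqref{rate} is necessary.

\vskip0.2cm
{\it Step 1. The bias.} If $n$ is bounded, then so are $N$ and $m$, and the zero estimate satisfies the bound. So we may assume that all the groups can be formed. For the analysis, extend each group by an infinite i.i.d. sequence. Then $S_j$ is defined outside $A_j$ as well, and \eqref{est} is unchanged.

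Let $\e'$, $\var'$ and $\p'$ refer to conditioning on the preliminary group. Put $w_Q=\p_X(Q)$, let $p_Q$ be the law of $Y$ given $X\in Q$, and let $G_Q^2=\e(G(X)^2|X\in Q)$. Cells with $w_Q=0$ contribute nothing and are ignored. Under $\p'$, the entries of the vectors $\xi_j(Q)$, $Q\in\Q_j$, are independent Poisson variables with means $n_jw_Qp_Q(y)$.

Let $Q\in\Q_{j-1}$ and let $Q'$ run over its cells in $\Q_j$. Averaging \eqref{smooth} gives $\|p_{Q'}-p_Q\|_1\le C2^{-js}(G_{Q'}+G_Q)$. Since $\sum_{Q'}w_{Q'}G_{Q'}^2=w_QG_Q^2$, Lemmas \ref{l2} and \ref{l3} yield
\begin{equation}\label{merge}
\sum_{Q'}w_{Q'}\sum_yp_{Q'}(y)\Big|\log\frac{p_{Q'}(y)}{p_Q(y)}\Big|^l\le C2^{-js}w_QG_Q,\qquad l=1,2.
\end{equation}
Always $\sum_Qw_QG_Q\le C_0$. For $1\le j\le K$, Lemma \ref{l3} also gives
\begin{equation}\label{squares}
\e\sum_{Q\in\Q_{j-1}}w_Q^2(1+G_Q^2)=\int(1+G(x)^2)\,\e\,\p_X(Q_{j-1}(x))\,\p_X(dx)\le C2^{-jd}.
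\end{equation}

Set $H_j=\sum_{Q\in\Q_j}w_Q\h(p_Q)$. The identity
$$
w_Q\h(p_Q)-\sum_{Q'}w_{Q'}\h(p_{Q'})=\sum_{Q'}w_{Q'}\sum_yp_{Q'}(y)\log\frac{p_{Q'}(y)}{p_Q(y)}
$$
and \eqref{merge} show that $0\le H_{j-1}-H_j\le C2^{-js}$. The partitions generate the Borel $\sigma$-algebra, so $H_j\to H(Y|X)$ by martingale convergence. Consequently,
\begin{equation}\label{Hj}
0\le H_j-H(Y|X)\le C2^{-js},\qquad j\ge0.
\end{equation}

For $J\le j\le K$ and $Q\in\Q_j$, put
$$
e_j(Q)=w_Q\h(p_Q)+n_j^{-1}\beta_{T_j}(n_jw_Q,p_Q),\qquad\Theta_j=\sum_{Q\in\Q_j}e_j(Q).
$$
By \eqref{bias}, the second term of $e_j(Q)$ is at most $Cm/(n_jT_j)\le C2^{-j(s+d)}$ in absolute value. Hence
\begin{equation}\label{Theta}
|\Theta_j-H(Y|X)|\le C2^{-js}.
\end{equation}
Formula \eqref{mean} gives $\e'\Delta_j(Q)=\sum_{Q'}e_j(Q')-e_{j-1}(Q)$. Therefore
\begin{equation}\label{meanD}
|\e'\Delta_j(Q)|\le C2^{-js}(w_QG_Q+2^{-jd}).
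\end{equation}
Also $\e'S_J=\Theta_J$ and $\e'S_j=\Theta_j-\Theta_{j-1}$ for $j>J$. Thus $\sum_j\e'S_j=\Theta_K$.

\vskip0.2cm
{\it Step 2. The random error.} For every level,
\begin{equation}\label{drop}
\e'(S_j\ind\{A_j\}-\e'S_j)^2\le\var'S_j+(\e'S_j)^2\,\p'(A_j^c).
\end{equation}
Let $j>J$. By \eqref{var}, the variable $n_j\Delta_j(Q)$ is the sum of
$$
-\sum_{Q'}\sum_y\xi_j(Q')_y\log\frac{p_{Q'}(y)}{p_Q(y)}
$$
and at most $2^{d+1}+1$ terms, each of variance at most $Cme^{T_j}$. Applying \eqref{merge} with $l=2$, we get
$$
\var'\Delta_j(Q)\le C\big(n_j^{-1}2^{-js}w_QG_Q+n_j^{-2}me^{T_j}\big).
$$
Different cells are conditionally independent, so $\var'S_j\le\pi_j^{-1}\sum_Q\e'\Delta_j(Q)^2$. Together with \eqref{squares} and \eqref{meanD}, this gives
$$
\e\,\var'S_j\le\frac{Cn_j}{N_j}\Big(2^{-j(2s+d)}+\frac{2^{-js}}{n_j}+\frac{2^{jd}me^{T_j}}{n_j^2}\Big)\le\frac{Cv_j}{N_j},
\qquad v_j:=2^{-js}\Big(\frac m{\ell_j}+\ell_je^{T_j}\Big).
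$$
The number of responses required at level $j$ has conditional mean $N_j$. Its conditional variance is at most $\pi_j\sum_Q(n_jw_Q+n_j^2w_Q^2)$. Chebyshev's inequality, applied to this number and to $\tau_j$, yields
$$
\p'(A_j^c)\le N_j^{-1}\Big(2+n_j\sum_Qw_Q^2\Big).
$$
Since $|\e'S_j|\le C2^{-js}$, relation \eqref{squares} shows that the last term of \eqref{drop} also has expectation at most $Cv_j/N_j$.

For $j=J$ we have $N_J=n_J\ge cN$, $\p'(A_J^c)\le1/n_J$ and $|\Theta_J|\le C\log m$. By \eqref{var}, the right-hand side of \eqref{drop} is at most $C(\log^2m+v_J)/N_J$. Minkowski's inequality and \eqref{Theta} now give
$$
\big(\e(\widetilde H_{n,N}-H(Y|X))^2\big)^{1/2}\le C\Big(2^{-Ks}+\frac{\log m}{\sqrt N}+\sum_{j=J}^K\sqrt{\frac{v_j}{N_j}}\Big).
$$
Note that $\ell_je^{T_j}\le Ce^{s\ell_j/4}\le Cm^{1/4}2^{js/2}$. So the last sum is dominated by a geometric series, and its square is at most
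$$
CN^{-1}\big(m2^{-Js}/\ell_J+m^{1/4}2^{-Js/2}\big).
$$
If $m^{1/4}2^{-Js/2}>1$, then $\ell_J\le C\log m$, and therefore $m^{1/4}2^{-Js/2}\le m^{1/2}2^{-Js}\le Cm2^{-Js}/\ell_J$. Since $N\ge\nu_J$, in every case
$$
\e(\widetilde H_{n,N}-H(Y|X))^2\le C\big(2^{-2Ks}+2^{-J(2s+d)}+N^{-1}\log^2m\big).
$$
Finally, $N<\nu_{J+1}$ implies $\log N\le C\ell_{J+1}$, and then $2^{-J(s+d)}\le Cm/(N\log N)$. In the same way $2^{-K(s+d)}\le Cm/(n\log n)$. The upper bound follows.

\vskip0.2cm
{\it Step 3. The third term.} Let $X$ be uniform and let $Y$ be independent of $X$, with distribution $(1-t,t/m',\dots,t/m')$. Then the revealed responses are i.i.d., however they are selected. Compare $t=1/4$ with $t=1/4+1/(12\sqrt N)$. Between these values the derivative of the entropy is $\log(m'(1-t)/t)\ge\log m$, so the entropies differ by at least $\log m/(12\sqrt N)$. The Kullback--Leibler divergence for $N$ responses is at most $1/27$. Le Cam's two-point bound gives $R_{n,N}\ge cN^{-1}\log^2m$, with an absolute $c$.

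\vskip0.2cm
{\it Step 4. The second term.} We begin with two observations on the laws \eqref{family}. Put
$$
\delta=\kappa q^{-s},\qquad\kappa=\min\{\delta_0,\,C_0/(80B)\}.
$$
First, these laws satisfy \eqref{smooth} with
\begin{equation}\label{G}
G(x)=4\kappa\bar u_Q,\qquad x\in Q.
\end{equation}
Indeed, $\|p_{u,b}-p_{u,b'}\|_1\le2\bar u|b-b'|$. For points in the same cube,
$$
|\alpha(x)-\alpha(v)|\le\min\{1,2q\|x-v\|\}\le2q^s\|x-v\|^s.
$$
For points in different cubes, the same bound holds for each of $\alpha(x)$ and $\alpha(v)$. In that case one compares both distributions with $p_{u,0}$, which does not depend on $u$.

Second, the responses can be generated from independent streams, one for each cube. When a response at $x\in Q$ is requested, continue reading the stream of $Q$. Accept a zero always, and any other symbol with probability $\alpha(x)$. The first accepted symbol has distribution $p_{u_Q,\delta\alpha(x)}$. Each request reads at most one zero, so the first $k$ requests in $Q$ use only the head of its stream.

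If $m$ is bounded, or if $N>m^{(2s+d)/s}$, the second term of \eqref{rate} is at most $C/N$ and Step 3 suffices. Assume therefore that $m$ is large and $N\le m^{(2s+d)/s}$. Take
$$
D=\lceil\log m\rceil+3,\qquad q=\big\lceil(480ND/m)^{1/(s+d)}\big\rceil,\qquad k=\lfloor m/(60D\delta)\rfloor.
$$
For large $m$ we have $(k+D)D\delta\le m/30$ and $k\ge m/(120D\delta)$, so that $N\le kq^d/4$. The restriction on $N$ is used only to ensure that
\begin{equation}\label{logd}
\log(m/\delta)\le C\log m.
\end{equation}

Let $\mu_\pm'$ be $\mu_\pm$ conditioned on $\bar u\le20B$, an event of probability at least $19/20$. By Lemma \ref{l5}, the corresponding laws $P_\pm$ of the head are within total variation distance $e^{-3}+1/10<1/4$. Put $h_\pm=\e_{\mu'_\pm}\eta$ and $\gamma=h_--h_+$. We have $\e_{\mu'_\pm}(\eta-\e_{\mu_\pm}\eta)^2\le2\var_{\mu_\pm}\eta$. Thus \eqref{gap} and \eqref{logd} give, for large $m$,
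$$
\gamma\ge c_1\delta/2,\qquad\var_{\mu'_\pm}\eta\le\gamma^2/100.
$$
Independently for each cube, draw a symmetric sign $\sigma_Q$ and then $u_Q\sim\mu'_{\sigma_Q}$. This prior has finite support. By \eqref{G}, every law in its support satisfies \eqref{smooth} with $G\equiv C_0$. For $\overline H=q^{-d}\sum_Qh_{\sigma_Q}$, averaging also over the prior, we obtain
\begin{equation}\label{proxy}
\e(H(Y|X)-\overline H)^2\le\gamma^2q^{-d}/100.
\end{equation}

We now show that many signs remain unknown. By the data of a cube we mean its sign, its vector and its stream. Given all these data, independently mark each cube $Q$ with probability $\min\{P_+(z),P_-(z)\}/P_{\sigma_Q}(z)$, where $z$ is its head. For either value of the sign, the probability of this value, the head $z$ and a mark equals $\frac12\min\{P_+(z),P_-(z)\}$. Hence a cube is marked with probability at least $3/4$, and the sign of a marked cube is symmetric given its head.

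Fix a procedure. Disclose all the $X_i$, the random numbers used by the procedure and for acceptance, all heads and marks, and the data of the unmarked cubes. Then run the procedure, and disclose the data of a cube when it receives its $(k+1)$-th request. The latter happens for at most $N/k\le q^d/4$ cubes. The output $\widehat H$ is a function of what has been disclosed.

The data of different cubes are independent, and each decision to disclose a cube depends only on what was disclosed earlier. So, given everything disclosed, the remaining signs are independent and symmetric. Their expected number is at least $3q^d/4-q^d/4$. Each of them contributes $\gamma^2q^{-2d}/4$ to the conditional variance of $\overline H$. Therefore
$$
\e(\widehat H-\overline H)^2\ge\gamma^2q^{-d}/8.
$$
By \eqref{proxy} and the triangle inequality, the Bayes risk is at least
\begin{equation}\label{active}
\frac{\gamma^2q^{-d}}{16}\ge cq^{-2s-d}\ge c\Big(\frac m{N\log m}\Big)^{\frac{2s+d}{s+d}}.
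\end{equation}
As $\log m\le2\log N$, the second term of \eqref{rate} is necessary for every $n$.

\vskip0.2cm
{\it Step 5. The first term.} We may reveal all $n$ responses. We may also assume that $n$ is large, since otherwise Step 3 suffices. Use \eqref{family} with $\delta=\kappa q^{-s}$ and
$$
D=\lceil2\log n\rceil,\qquad q=\big\lceil A(n\log n/m)^{1/(s+d)}\big\rceil,\qquad k=\lceil2nq^{-d}\rceil,
$$
where $A\ge360$ is a constant. Consider two priors, under which the vectors $u_Q$ are i.i.d. with law $\mu_+$ or with law $\mu_-$, respectively.

By \eqref{G} and Markov's inequality, the law falls outside $\mathcal P_m(s,C_0)$ with prior probability at most $16\kappa^2B/C_0^2\le1/20$. By \eqref{gap}, the prior probability that $|H(Y|X)-\e_{\mu_\pm}\eta|>c_1\delta/4$ is at most $Cq^{-d}\log^2(2q/\kappa)$. Since $q\ge A/2$, we can fix $A$ so that this probability is also at most $1/20$.

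Uniformly in $m$, one has $nq^{-d}\ge cn^{s/(s+d)}/\log n$ and $mq^d\le Cn\log n$. For large $n$ it follows that
$$
(k+D)D\delta\le12nq^{-s-d}\log n\le m/30.
$$
The probability that some cube contains more than $k$ of the points $X_i$ is at most $q^d\exp\{-nq^{-d}/3\}$, by the Chernoff bound. If no cube does, all responses are generated from the heads. By Lemma \ref{l5}, the laws of the whole sample under the two priors are thus within total variation distance
$$
q^dme^{-D}+q^d\exp\{-nq^{-d}/3\},
$$
which is at most $1/10$ for large $n$.

Given $\widehat H$, guess the prior by comparing $\widehat H$ with the midpoint of $\e_{\mu_+}\eta$ and $\e_{\mu_-}\eta$. Under one of the priors this guess is wrong with probability at least $0.45$. Hence, with probability at least $0.35$, the law belongs to the class and $|\widehat H-H(Y|X)|\ge c_1\delta/4$. We conclude that
$$
R_{n,N}\ge c\delta^2\ge c\Big(\frac m{n\log n}\Big)^{\frac{2s}{s+d}}.
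$$
If $m\ge\log^6n$, Hoeffding's inequality gives $\p(\max_Q\bar u_Q>20B)\le q^de^{-m/D^4}\to0$. Then the same argument applies to the class with $G\equiv C_0$, as stated in Remark 2. $\square$

\section{Proof of Theorem \ref{t2}}

In the proof of this theorem all constants are absolute. Put $m_*=m/\log m$.

\vskip0.2cm
{\it Step 1. Repeated responses.} Suppose first that one can draw independent centers with law $\p_X$ and, at each center $x$, any number of independent responses with law $f(\cdot|x)$. Let $T=\frac18\log m$ and $k_j=2^j\sqrt m$ for $j=0,\dots,K$, where $K$ is now the largest index with $k_K\le N$. Set
$$
\omega_j=\big(\min\{m_*/k_j,\ (k_j/m_*)^{1/3}\}+2^{-j}\big)^{1/3},\qquad N_j=\frac{N\omega_j}{2\sum_i\omega_i}.
$$
Comparison with geometric series gives $\sum_j\omega_j\le C$.

At level $j$ draw a $Pois(N_j/k_j)$ number of centers, and at each center a $Pois(k_j)$ number of responses. If $\xi$ is the vector of their counts at a center, compute
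$$
\Delta_0=k_0^{-1}F_{T,1}(\xi),\qquad\Delta_j=k_j^{-1}\big(F_{T,1}(\xi)-F_{T,1/2}(\xi)\big),\quad j\ge1.
$$
Let $S_j$ be $k_j/N_j$ times the sum of these values over the centers of level $j$. Let $A_j$ be the event that the level requires at most $2N_j$ responses. The estimate $H^*$ is the projection of $\sum_jS_j\ind\{A_j\}$ onto $[0,\log m]$. It uses at most $N$ responses.

By \eqref{mean} the means $\e S_j=\e\Delta_j$ telescope, and \eqref{bias} gives
$$
\Big|\sum_j\e S_j-H(Y|X)\Big|\le Cm_*/k_K\le Cm_*/N.
$$
For $j\ge1$ the linear terms in \eqref{var} cancel in $\Delta_j$. Applying Lemma \ref{l1} conditionally on the center, we get
$$
k_j\e\Delta_j^2\le C\big(\min\{m_*^2/k_j,\ m_*^{2/3}k_j^{1/3}\}+m^{5/8}2^{-j}\big)\le Cm_*\omega_j^3.
$$
For $j=0$ there is an additional term $Ck_0\log^2m\le Cm_*$. Since $\omega_0\ge1$, the final bound still holds.

The compound Poisson variable $S_j$ has variance $(k_j/N_j)\e\Delta_j^2$. The number of required responses has mean $N_j$ and variance $N_j(1+k_j)$, so $\p(A_j^c)\le2k_j/N_j$. As in \eqref{drop},
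$$
\e(S_j\ind\{A_j\}-\e S_j)^2\le3(k_j/N_j)\e\Delta_j^2\le C\omega_j^2m_*/N.
$$
Minkowski's inequality and $m_*\le N$ yield $\e(H^*-H(Y|X))^2\le Cm_*/N$.

\vskip0.2cm
{\it Step 2. Nearest neighbors.} Draw all the Poisson numbers in advance and discard the levels for which $A_j$ fails. There remain $r$ centers, requiring $t_1,\dots,t_r$ responses, with $\sum_it_i\le N$. Use $X_1,\dots,X_r$ as centers, and form $r$ disjoint groups of $\lfloor(n-r)/r\rfloor$ other observations. For center $i$, take the responses of its $t_i$ nearest neighbors in group $i$. The formulas of Step 1 then define $H^*_{n,N}$. If $r=0$, or if $n$ is too small for this selection, return zero.

We use the following consequence of Stone's lemma (\cite{DGL}, Lemma 5.4). If $\phi$ is $\p_X$-integrable, $l$ is fixed and $X_{(l)}$ is the $l$-th nearest neighbor of $X$ in an independent sample, then $\e|\phi(X_{(l)})-\phi(X)|\to0$ as the sample size grows. Apply it to $\phi=f(y|\cdot)$ for each $y\in M$. It follows that, given the Poisson numbers, the selected responses can be coupled with those of Step 1 so that all of them coincide with probability tending to one. Both estimates lie in $[0,\log m]$, and (i) follows by dominated convergence.

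\vskip0.2cm
{\it Step 3. The lower bound.} It suffices to take $d=1$, because further independent uniform coordinates only provide randomization. For bounded $m$ use Step 3 of Section 4. For large $m$ repeat Step 4 of that section with $s=0$, $d=1$ and $\delta=\kappa=\delta_0$. No smoothness has to be checked, and \eqref{logd} now holds for every $N$. The prior has a finite support which does not depend on $n$. By \eqref{active}, its Bayes risk is at least $cm_*/N$. $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{c1}}. The risk does not increase with $n$ or $N$. At $N=\lceil m/\log m\rceil$, the second term of \eqref{rate} is bounded away from zero. So, for small $\varepsilon$, the risk can be at most $\varepsilon^2$ only in the range covered by Theorem \ref{t1}. It remains to compare each term of \eqref{rate} with $\varepsilon^2$, noting that the solution of $t\log t=z$ has the order $z/\log z$ for $z\ge2$. $\square$

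\vskip0.2cm
{\it Proof of Corollary \ref{c2}}. In \eqref{est} replace $S_j$ by $-S_j$ for $j>J$, and replace $S_J$ by
$$
S_J'=n_J^{-1}F_{T_J,1}\big(\xi_J([0,1)^d)\big)-S_J.
$$
By Lemma \ref{l1}, $|\e'S_J'-H(Y)+\Theta_J|\le C2^{-J(s+d)}$. Since $H_0=H(Y)$, relations \eqref{Hj} and \eqref{Theta} show that $|\e'S_J'|\le C$. The linear part of $n_JS_J'$ is
$$
\sum_{Q\in\Q_J}\sum_y\xi_J(Q)_y\log\frac{p_Q(y)}{\p(Y=y)}.
$$
Write each logarithm as the sum of its increments along $\Q_0,\dots,\Q_J$. By \eqref{merge} with $l=2$ and Minkowski's inequality, the variance of this part is at most $Cn_J(\sum_j2^{-js/2})^2\le Cn_J$. Hence $\log^2m$ is replaced by a constant in Step 2 of Section 4, and the rest of that step is unchanged. $\square$

\section*{Appendix}

{\it Proof of Lemma \ref{l1}}. Let $\mathcal J(z)=\sum_{i\ge0}(-z)^i/(i!)^2$, the Bessel function of order zero at the point $2\sqrt z$. The formula $\mathcal J(z)=\pi^{-1}\int_0^\pi\cos(2\sqrt z\sin t)\,dt$ gives $0\le1-\mathcal J(z)\le\min\{2,z\}$.

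Let $\tau\sim Pois(\lambda)$. As $\e\binom\tau i=\lambda^i/i!$, we have $\e L_\tau(x)=\mathcal J(\lambda x)$. From $\psi(r+1)=\psi(1)+\int_0^1(1-(1-t)^r)t^{-1}dt$ we obtain
$$
\e\psi(\tau+1)=\psi(1)+\int_0^\lambda\frac{1-e^{-t}}t\,dt=\log\lambda+\int_\lambda^\infty\frac{e^{-t}}t\,dt.
$$
Hence, integrating by parts,
$$
\e\tau\psi(\tau)=\lambda\e\psi(\tau+1)=\lambda\log\lambda+e^{-\lambda}-\int_0^1e^{-\lambda/v}\,dv.
$$
Termwise integration gives $e^{-\lambda/v}=\int_0^\infty ve^{-vx}\mathcal J(\lambda x)\,dx$. So the last two terms above add up to $\int_0^\infty\varphi(x)\mathcal J(\lambda x)\,dx$. Since $\int_0^\infty\varphi(x)\,dx=0$,
$$
b_T(\lambda):=\e g_T(\tau)-\lambda\log\lambda=-\int_T^\infty(1-\mathcal J(\lambda x))\varphi(x)\,dx.
$$
Both terms in the definition of $\varphi$ lie between $0$ and $\min\{1,x^{-2}\}$, so $|\varphi(x)|\le\min\{1,x^{-2}\}$. Using also $\min\{2,z\}\le2z^{2/3}$, we find
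$$
|b_T(\lambda)|\le\min\{2/T,\ 6\lambda^{2/3}T^{-1/3}\}.
$$
A binomial thinning of $\tau$ has law $Pois(\theta\lambda)$, whence $\e g_{T,\theta}(\tau)=\lambda\log\lambda+\theta^{-1}b_T(\theta\lambda)$. This proves \eqref{mean} with $\beta_T(\lambda,p)=b_T(\lambda)-\sum_yb_T(\lambda p(y))$. The bound \eqref{bias} follows because $\sum_yp(y)^{2/3}\le m^{1/3}$.

For the variance we use the inequality $|L_r(x)|\le e^{x/2}$, $x\ge0$ (\cite{Szego}, (7.21.3)). Together with $|r\psi(r)-r\log r|\le1$, it gives $|g_T(r)-r\log r|\le5e^{T/2}$. Note that
\begin{equation}\label{breg}
0\le W_\lambda(r):=r\log(r/\lambda)-r+\lambda\le(r-\lambda)^2/\lambda.
\end{equation}
For $\zeta\sim Bin(r,\theta)$ this implies $0\le\e\zeta\log\zeta-\theta r\log(\theta r)\le1$. Therefore
$$
|g_{T,\theta}(r)-r\log r|\le6\theta^{-1}e^{T/2}.
$$
If $\lambda\ge1$, then $\e W_\lambda(\tau)^2\le3+1/\lambda\le4$ by \eqref{breg}. If $\lambda<1$, then $W_\lambda(\tau)\le\tau^2+\tau|\log\lambda|+1$. Its second moment is again bounded, since $\e\tau^4\le15$ and $\e\tau^2\le2\lambda$. Thus
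$$
\var\big(g_{T,\theta}(\tau)-(1+\log\lambda)\tau\big)\le C\theta^{-2}e^T.
$$
The variable $F_{T,\theta}(\xi)+\sum_y\xi_y\log p(y)$ is one term of this form minus a sum of at most $m$ independent terms of this form. This proves the first bound in \eqref{var}.

The second variance equals $\lambda\sum_yp(y)\log^2p(y)$. The terms with $p(y)\ge m^{-2}$ contribute at most $4\lambda\log^2m$. Each other term contributes at most $C\lambda\sqrt{p(y)}\le C\lambda/m$. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{l2}}. For $0\le t\le1$ and $l=1,2$, one has $t|\log t|^l\le1-t$. For $t\ge1$, the bound $\log t\le t-1$ gives
$$
t\log^lt\le(t-1)(\log^lt+\log^{l-1}t)\le2(t-1)(1+\log^2t).
$$
Take $t=p_i(y)/p(y)\le1/a_i$. The sum in the lemma is then at most $2\sum_ia_i(1+\log^2a_i)\|p_i-p\|_1$. Apply the Cauchy--Schwarz inequality and the boundedness of $t(1+\log^2t)^2$ on $(0,1]$. $\square$

\vskip0.2cm
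{\it Proof of Lemma \ref{l3}}. With binary expansions that do not end in ones, the interlacing map is injective. The preimage of a dyadic interval of length $2^{-jd}$ is a dyadic cube of side $2^{-j}$. At level $j$ there are at most $2^{jd}-1$ cuts of each of the two kinds. The next level adds at most $2^d-1$ cuts of each kind inside any one interval. This proves the statements about the cells.

The last statement is trivial for $j=0$. Let $1\le j\le K$ and $r=2^{(K-j)d}$. The image of $X$ has a continuous distribution function. After applying this function, the preliminary points become $2^{Kd}-1$ independent uniform points, $x$ becomes a fixed point $t$, and $\p_X(Q_j(x))$ becomes the length of an interval containing $t$. View $[0,1)$ as a circle. This interval lies between the $r$-th sample point to the left of $t$ and the $r$-th sample point to the right of it. Each of the two distances is the $r$-th order statistic of $2^{Kd}-1$ uniform variables and has mean $r2^{-Kd}=2^{-jd}$. $\square$

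\vskip0.2cm
{\it Proof of Lemma \ref{l4}}. Let $V=\{0,1,4,\dots,D^2\}\cup\{2,3,5\}$. Define weights $\rho(u)$, $u\in V$, by the partial fraction expansion
\begin{equation}\label{pf}
\frac1t\prod_{v\in V\setminus\{0\}}\frac v{v+t}=\sum_{u\in V}\frac{\rho(u)}{u+t},\qquad
\rho(u)=\frac{\prod_{v\ne0}v}{\prod_{v\ne u}(v-u)}.
\end{equation}
The left-hand side is $O(t^{-D-4})$ at infinity, so $\sum_u\rho(u)u^l=0$ for $l=0,\dots,D$. We have $\rho(0)=1$ and, for $1\le i\le D$,
$$
|\rho(i^2)|=\frac{2(D!)^2}{(D-i)!(D+i)!}\cdot\frac{30}{|(i^2-2)(i^2-3)(i^2-5)|}\le Ci^{-6}.
$$
The weights at $u=2,3,5$ are bounded uniformly in $D$, because $\prod_{i\ge1}|1-u/i^2|$ converges to a positive limit for these $u$.

The positive and negative parts of $\rho$ thus have a common mass $Z\in[1,C]$. Divide them by $Z$ to obtain the laws of $U_+$ and $U_-$. Their moments agree, and the decay of the weights gives the required moment bounds. Finally,
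$$
u\log u=\int_0^\infty\Big(\frac u{1+t}-1+\frac t{u+t}\Big)dt,
$$
and $\sum_{v\ne0}1/v<3$. By \eqref{pf},
$$
\sum_u\rho(u)u\log u=\int_0^\infty\prod_{v\ne0}(1+t/v)^{-1}\,dt\ge\int_0^\infty e^{-3t}\,dt=\frac13.
$$
So the difference of the two expectations is at least $1/(3Z)$. $\square$

\vskip0.2cm
{\it Proof of Lemma \ref{l5}}. Let $0<b\le1/2$ and $\tilde u=\sum_yu_y\log u_y/m'$. A direct calculation gives
$$
\h(p_{u,b})=\Phi(\bar u)-\frac{b\tilde u}{1+b\bar u},\qquad\Phi(t)=\log(1+bt)+\frac{bt}{1+bt}\log\frac{m'}b.
$$
On $[0,\infty)$ one has $|\Phi'|\le Cb\log(m/b)$ and $|\Phi''|\le Cb^2\log(m/b)$. Under both priors, $\bar u$ and $\tilde u$ have second moments at most $B$ and variances at most $2B/m$. The mean of $\bar u$ is the same under both. By Taylor's formula at this mean,
$$
|\e_{\mu_+}\Phi(\bar u)-\e_{\mu_-}\Phi(\bar u)|\le Cb^2m^{-1}\log(m/b)\le Cb^{3/2}.
$$
Replacing $b\tilde u/(1+b\bar u)$ by $b\tilde u$ changes its mean by at most $b^2\e|\bar u\tilde u|\le Bb^2$. Hence, for $b$ below an absolute constant $\delta_0$,
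$$
\e_{\mu_-}\h(p_{u,b})-\e_{\mu_+}\h(p_{u,b})\ge b/B-Cb^{3/2}\ge b/(2B).
$$
Moreover,
$$
\Big|\frac{\tilde u}{1+b\bar u}-\frac{\e\tilde u}{1+b\e\bar u}\Big|\le|\tilde u-\e\tilde u|+b\sqrt B\,|\bar u-\e\bar u|.
$$
With the bound on $\Phi'$, this gives $\var_{\mu_\pm}\h(p_{u,b})\le Cb^2m^{-1}\log^2(m/b)$. The last expression increases in $b\le1/2$. Put $b=\delta\alpha(x)$ and average over $x$. Since $\e\alpha(X)=1/(d+1)$, we obtain \eqref{gap}.

To compare the heads, realize the stream as the sequence of labels of the arrivals in independent Poisson processes, of rate $1$ for the label $0$ and rate $\delta u_y/m'$ for $y\ge1$. Let $\Gamma$ be the time of the $k$-th zero. The process of zeros has the same law under both priors. Given this process and the counts of the other labels on $[0,\Gamma]$, the law of the head does not depend on $u$. Given the process of zeros alone, the counts are independent mixtures of the laws $Pois(\Gamma\delta U_\pm/m')$. It suffices to compare these mixtures.

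As an element of $\ell^1(\mathbb{Z}_+)$, the law $Pois(\lambda)$ is the image of the unit mass at zero under $\exp\{\lambda(S-I)\}$, where $S$ is the shift. Its $D$-th derivative in $\lambda$ therefore has norm at most $2^D$. Expand it at zero by Taylor's formula. The terms of degree below $D$ have equal means under the two mixtures. So the total variation distance between the mixtures is at most $(2\Gamma\delta D^2/m')^D/D!$.

Finally, $\e\Gamma^D\le(k+D)^D$, $D!\ge(D/e)^D$ and $m'\ge m/2$. The distance between the laws of the heads is thus at most
$$
m\Big(\frac{4e(k+D)D\delta}m\Big)^D\le m\Big(\frac{4e}{30}\Big)^D\le me^{-D}.\qquad\square
$$

\begin{thebibliography}{99}
\small
\bibitem{Bakh} N.S. Bakhvalov, On the approximate calculation of multiple integrals. {\it J. Complexity} 31 (2015), 502--516 (Russian original, 1959).

\bibitem{BHR} K. Bujok, B.M. Hambly, C. Reisinger, Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. {\it Methodol. Comput. Appl. Probab.} 17 (2015), 579--604.

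\bibitem{BK} A. Bulinski, A. Kozhevin, Statistical estimation of conditional Shannon entropy. arXiv:1804.08741 (2018).

\bibitem{DGL} L. Devroye, L. Gy\"orfi, G. Lugosi, {\it A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{Gao} W. Gao, S. Kannan, S. Oh, P. Viswanath, Estimating mutual information for discrete-continuous mixtures. arXiv:1709.06212 (2017).

\bibitem{Giles} M.B. Giles, Multilevel Monte Carlo methods. {\it Acta Numerica} 24 (2015), 259--328.

\bibitem{GHI} T. Goda, T. Hironaka, T. Iwamoto, Multilevel Monte Carlo estimation of expected information gains. {\it Stoch. Anal. Appl.} 38 (2020), 581--600.

\bibitem{Grass} P. Grassberger, Finite sample corrections to entropy and dimension estimates. {\it Phys. Lett. A} 128 (1988), 369--373.

\bibitem{HJWW} Y. Han, J. Jiao, T. Weissman, Y. Wu, Optimal rates of entropy estimation over Lipschitz balls. {\it Ann. Statist.} 48 (2020), 3228--3250.

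\bibitem{JVHW} J. Jiao, K. Venkat, Y. Han, T. Weissman, Minimax estimation of functionals of discrete distributions. {\it IEEE Trans. Inform. Theory} 61 (2015), 2835--2885.

\bibitem{LV} J.C.H. Lee, P. Valiant, Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. {\it Proc. ACM--SIAM Symp. on Discrete Algorithms}, 2021.

\bibitem{Moon} K.R. Moon, K. Sricharan, A.O. Hero, Ensemble estimation of generalized mutual information with applications to genomics. {\it IEEE Trans. Inform. Theory} 67 (2021), 5963--5996.

\bibitem{OSW} A. Orlitsky, A.T. Suresh, Y. Wu, Optimal prediction of the number of unseen species. {\it Proc. Natl. Acad. Sci. USA} 113 (2016), 13283--13288.

\bibitem{Ross} B.C. Ross, Mutual information between discrete and continuous data sets. {\it PLoS ONE} 9 (2014), e87357.

\bibitem{Szego} G. Szeg\H{o}, {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.

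\bibitem{VV} G. Valiant, P. Valiant, Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. {\it Proc. 43rd ACM Symp. on Theory of Computing}, 2011, 685--694.

\bibitem{WY} Y. Wu, P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\it IEEE Trans. Inform. Theory} 62 (2016), 3702--3720.

\bibitem{KL} Minimax conditional distribution estimation under Kullback--Leibler loss. arXiv:2612.31097 (2026).

\bibitem{Stream} Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352 (2026).
\end{thebibliography}

\end{document}
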